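# The Cost of a Fixed Kernel in Quadratic Classification on the Sphere: Nearly d² Samples for Inverse-Polylogarithmic Error, at Any Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

On isotropic data, quadratic classifiers with a nuclear-norm constraint satisfy a better generalization bound than the quadratic kernel. This does not exclude that some other kernel classifies equally well. We exclude it when the required error is inverse-polylogarithmic. Let the data be uniform on the sphere in $\mathbb R^d$, and let the label be a threshold of one random quadratic neuron. We prove that linear classifiers on any $d^2/\log^C d$ features, chosen independently of the target, have average misclassification probability at least $1/\log^C d$. Nothing is assumed about margins, norms or regularity of the features. At this accuracy the best kernel method therefore needs $\tilde\Theta(d^2)$ samples, whereas the nuclear-norm classifier needs $\tilde O(d)$. The case of constant error remains open.

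## 1 Introduction

Latorre et al. (2021) proposed quadratic classification as a simple model for the advantage of neural networks over kernel methods. On bounded isotropic data, their Rademacher bound for the unit nuclear-norm ball becomes small after $\tilde O(d)$ samples. For the unit Frobenius ball, which corresponds to the quadratic kernel, it takes $d^2$ samples.

That comparison concerns uniform convergence for one kernel. The claim motivating it is stronger: kernel methods as a whole should need more samples to *classify*.

For regression, such claims follow from a short spectral argument. For classification the argument fails, because only the sign of the predictor matters. A predictor may carry almost all of its $L_2$ norm on the few points where it errs. Removing these points may expose a second such set at a much smaller scale, and so on. Without a margin assumption there is no bound on the range of scales. Our contributions are as follows.

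**A lower bound for arbitrary features.** For uniform data on the sphere, reaching average error $1/\mathrm{polylog}(d)$ on single-neuron quadratic targets takes $d^2/\mathrm{polylog}(d)$ features (Theorem 1). The exponent is optimal, since the quadratic monomials represent every target exactly.

**Whitening away the errors.** Suppose a rank-$r$ matrix has the wrong sign on at most a $1/\mathrm{polylog}(r)$ fraction of its entries. We select rows and reweight columns, at an entropy cost of $\tilde O(\sqrt r)$, so that the errors carry little $L_2$ mass in *every* direction of the feature space (Section 3). Spectral arguments then apply again.

**A separation from all kernels.** In the setting of Theorem 1, every kernel chosen without the labels needs $\tilde\Omega(d)$ times more samples than the nuclear-norm classifier (Corollary 2).

### 1.1 Related work

Ghorbani et al. (2020) compare networks with specific kernels under the squared loss. Wei et al. (2019) prove a $d$ versus $d^2$ separation in classification for the neural tangent kernel. Allen-Zhu and Li (2019) and Kamath et al. (2020) give squared-loss lower bounds for all kernels. The latter define probabilistic dimension complexity, which Theorem 1 bounds from below. They note that strong bounds for the 0-1 loss would settle a long-standing question in circuit complexity.

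When no errors are allowed, the number of features is the sign-rank (Ben-David et al., 2002). Forster (2002) bounds it by rescaling the features to isotropic position, and we follow him in using this freedom. With errors, the question becomes sign-rank rigidity (Alman and Williams, 2017). Bindua et al. (2026) obtain $\Omega_\varepsilon(d)$ for the approximate sign-rank of the $2^d\times2^d$ Hadamard matrix. The superlogarithmic rigidity bounds of Alman (2026) and Zhou (2026) concern exact agreement of entries, not of real signs. The cost $\sqrt r$ also appears in a conjecture of Lovett (2016) on sparse low-rank matrices; see Hunter et al. (2024).

Several techniques are borrowed. The measure decompositions are in the spirit of Eldan (2020) and El Alaoui and Montanari (2022). Diakonikolas et al. (2025) applied Talagrand's comparison theorem to moment tensors. Iterating the matrix Khintchine inequality goes back to Haagerup and Pisier (1993), and its use for rank-one sums to Rudelson (1999). Lemma 8 uses the degrees-of-freedom identity for projections (Meyer and Woodroofe, 2000).

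## 2 Lower bounds on the number of features

**Notation.** Let $S$ be the unit sphere in $\mathbb R^d$ and $\omega$ its uniform measure. The absolute constants $C,c>0$ may change between occurrences. Throughout, $r$ exceeds an absolute constant and $L=\log r$. The symbol $\|\cdot\|$ denotes the Euclidean, $L_2$ or operator norm. We write $\mu\le B\mu_0$ if $d\mu/d\mu_0\le B$. For a space $U$ of functions, $\mathrm{cor}_\mu(f,U)$ is the norm of the projection of $f$ onto $U$ in $L_2(\mu)$.

A random vector $\xi$ is *$v$-subgaussian* under $\mu$ if $\mathbb E e^{\langle u,\xi\rangle}\le e^{v\|u\|^2/4}$ for all $u$. In particular, it is centered. By the Donsker–Varadhan formula, an equivalent condition is

$$\|\mathbb E_{\mu'}\xi\|^2\le v\,\mathrm{KL}(\mu'\|\mu)\quad\text{for all }\mu'.\tag{1}$$

**Definition 1** (Targets). Let $\tau$ be the median of $d\langle w,x\rangle^2$ for independent $w,x\sim\omega$. Put $y(w,x)=\operatorname{sign}(d\langle w,x\rangle^2-\tau)$.

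**Theorem 1.** *There is an absolute constant $C_0$ such that, for all large $d$, all $r\le d^2/\log^{C_0}d$ and all measurable $\phi:S\to\mathbb R^r$,*

$$\mathbb E_{w\sim\omega}\ \inf_{a\in\mathbb R^r}\ \mathbb P_{x\sim\omega}\{y(w,x)\langle a,\phi(x)\rangle\le0\}\ \ge\ \log^{-C_0}d .$$

The main ingredient is the following statement about arbitrary sign matrices, proved in Section 3. It turns agreement in sign into correlation in $L_2$.

**Theorem 2.** *There is an absolute constant $C_*\ge1$ for which the following holds with $\kappa=L^{-C_*}$. Let $(\mathcal W,\mu_0)$ and $(\mathcal X,\nu_0)$ be finite probability spaces. Let $y$ be a sign matrix on $\mathcal W\times\mathcal X$, and let $M$ be a real matrix of rank at most $r$ with $\mathbb P\{yM\le0\}\le\kappa$. Fix $t\in[1,r]$ and a map $\xi$ from $\mathcal X$ to a Euclidean unit ball. Then there exist*

- *a distribution $\nu\le e^{5t}\nu_0$ under which $\xi-\mathbb E_\nu\xi$ is $(2/t)$-subgaussian,*
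- *a finite mixture representation $\nu=\mathbb E_j\nu_j$ with all $\nu_j\le e^{6t}\nu_0$,*
- *a space $V$ of functions on $\mathcal X$ with $\dim V\le r$,*

*such that every $A_0\subseteq\mathcal W$ with $\mu_0(A_0)\ge1/2$ satisfies (a) or (b).*

*(a) Some $w\in A_0$ has $\mathbb P_j\{\mathrm{cor}_{\nu_j}(y(w,\cdot),V)>\kappa\}>r^{-2}$.*

*(b) There are a distribution $\mu\le e^{r/(\kappa t)}\mu_0$ supported on $A_0$ and a space $U$ of functions on $\mathcal W$, with $\dim U\le r$, such that $\nu\{x:\mathrm{cor}_\mu(y(\cdot,x),U)>\kappa\}>e^{-1/\kappa}$.*

The next lemma, proved in Appendix A, will rule out both alternatives on the sphere. Let $x\mapsto\hat x$ be a measurable map of $S$ that moves points by at most $d^{-2}$, and put $\hat y(w,x)=y(\hat w,\hat x)$.

**Lemma 1.** *Let $d$ be large, $d^{-1/10}\le\kappa\le1$ and $r\le c\kappa^2d^2$. Let $\mathrm{KL}(\mu\|\omega)\le s$, and let $U\subset L_2(\mu)$ have dimension at most $r$. There are a matrix $Q\succeq0$ and a set $Z\subset S$ with*

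$$\operatorname{tr}Q\le Cs,\qquad z^TQz\le2d\,\mathbb E_\mu\langle w,z\rangle^2+2\|z\|^2\ \text{ for all }z,\qquad\omega(Z)\le e^{-c\kappa^6d},$$

*such that $\mathrm{cor}_\mu(\hat y(\cdot,x),U)\le\kappa$ whenever $x\notin Z$ and $x^TQx\le c\kappa^6$.*

*Proof of Theorem 1.* Pad the features so that $r=\lfloor d^2/\log^{C_0}d\rfloor$. Set $\kappa=L^{-C_*}$ and $t=\kappa^6d/L^2$. For large $C_0$ we have $r\le\kappa^9t^2$ and $\log^{-C_0}d\le\kappa$.

Suppose the bound fails. Correct classification is an open condition, so we may choose $a=a(w)$ rational and measurable, and then approximate $a$ and $\phi$ by finitely valued maps. Partition $S$ into finitely many pieces of diameter at most $d^{-2}$ on which both maps are constant. Let $\hat x$ be a representative of the piece containing $x$. If the partition is fine enough, the error with respect to $\hat y$ stays below $\kappa$.

Apply Theorem 2 to the pieces, with $\xi(x)=\hat x$. We identify a distribution on pieces with the distribution on $S$ that has the same density.

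*Alternative (a).* Since $\hat y$ is symmetric, Lemma 1 applies to each pair $(\nu_j,V)$. It gives $Q_j$ with trace at most $Ct$. With probability at least $1-r^{-3}$, all squared coordinates of $w\sim\omega$ in an eigenbasis of $Q_j$ are at most $CL/d$. In that case $w^TQ_jw\le C\kappa^6/L$. Hence the correlation in (a) exceeds $\kappa$ with probability at most $2r^{-3}$ over $(w,j)$. So the inequality in (a) fails for all but a $2/r$ fraction of $w$.

Let $\bar x=\mathbb E_\nu\hat x$. As $\omega$ is $(C/d)$-subgaussian, (1) gives $\|\bar x\|^2\le Ct/d$. Let $A_0$ consist of the $w$ for which the inequality in (a) fails and $\langle\hat w,\bar x\rangle^2\le10\|\bar x\|^2/d$. By Markov's inequality, $\omega(A_0)\ge1/2$. Thus (b) must hold.

*Alternative (b).* Lemma 1 for $(\mu,U)$ gives $\operatorname{tr}Q\le Cr/(\kappa t)$. By the choice of $A_0$, it also gives $\bar x^TQ\bar x\le Ct/d=C\kappa^6/L^2$. Apply the subgaussian tail bound along each eigenvector of $Q$. Outside a set of $\nu$-measure $\frac12e^{-1/\kappa}$,

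$$(\hat x-\bar x)^TQ(\hat x-\bar x)\le\frac{C\operatorname{tr}Q}{\kappa t}\le C\kappa^7 .$$

For these $x$ we have $x^TQx=o(\kappa^6)$. Moreover $\nu(Z)\le e^{5t-c\kappa^6d}\le\frac12e^{-1/\kappa}$. Lemma 1 now contradicts (b). ∎

### 2.1 Comparison with earlier bounds

Counting sign patterns cannot prove Theorem 1, because the targets have metric entropy $\tilde O(d)$ at this accuracy. Parities have the same limitation, and Theorem 2 overcomes it there too.

**Corollary 1.** *Theorem 1 also holds for $y(w,x)=(-1)^{\langle w,x\rangle}$, with $w$ and $x$ uniform on $\{0,1\}^d$.*

*Proof.* Take $r,\kappa,t$ as above and $\xi=0$. The integral operator with kernel $y$ has norm $2^{-d/2}$. Hence $\mu\le B\mu_0$ and $\dim U\le r$ imply $\mathbb E_{\nu_0}\mathrm{cor}_\mu(y(\cdot,x),U)^2\le rB2^{-d}$, and likewise with $w$ and $x$ exchanged. All densities in Theorem 2 are $e^{o(d)}$. By Markov's inequality, the inequality in (a) fails for most $w$, and (b) fails. ∎

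## 3 Whitening away the errors

This section proves Theorem 2. A space $V\subset L_2(\nu)$ has *leverage at most $\beta$* if $\|f\|_\infty^2\le\beta\|f\|^2$ for all $f\in V$. We use three known results, in which $\mathbf g$ is a standard Gaussian vector.

**(F1)** (Talagrand's comparison theorem; Vershynin, 2018, Sections 8.5–8.6.) If $\xi$ is $v$-subgaussian, $N$ is a seminorm and $p\ge1$, then $(\mathbb EN(\xi)^p)^{1/p}\le C\sqrt{pv}\,\mathbb EN(\mathbf g)$.

**(F2)** (Tropp, 2015, Theorem 4.1.1.) For matrices with at most $D$ rows and columns,

$$\mathbb E\Big\|\sum_i\mathbf g_iA_i\Big\|\le C\sqrt{\log2D}\,\max\Big\{\Big\|\sum_iA_iA_i^T\Big\|,\Big\|\sum_iA_i^TA_i\Big\|\Big\}^{1/2}.$$

**(F3)** (Cohen et al., 2015, Theorem 2.) Let $\nu$ be finitely supported, $\dim V\le r$ and $\beta>0$. There is a $[0,1]$-valued function $\chi$ with $\nu\{\chi\ne1\}\le r/\beta$ such that $\chi V$ has leverage at most $\beta$.

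**Lemma 2** (Tilting). *Let $\mu$ be finitely supported and $v>0$. Let $\|\xi\|\le R$, and let $p\ge0$ satisfy $\mathbb E_\mu p\le1$. There is $\mu'\le e^{5R^2/v}\mu$ with $\mathbb E_{\mu'}p\le2$ under which $\xi-\mathbb E_{\mu'}\xi$ is $v$-subgaussian.*

*Proof.* Rescale so that $R=1$. Let $\mu'$ maximize $\|\mathbb E_{\mu'}\xi\|^2-\mathbb E_{\mu'}p-v\,\mathrm{KL}(\mu'\|\mu)$. Comparison with $\mu$ gives $\mathbb E_{\mu'}p\le2$. Put $\bar\xi=\mathbb E_{\mu'}\xi$. By the first-order condition, $d\mu'/d\mu\propto\exp((2\langle\bar\xi,\xi\rangle-p)/v)$. Jensen's inequality bounds this density by $e^{5/v}$. Moving to any $\mu''$ changes the objective by $\|\mathbb E_{\mu''}\xi-\bar\xi\|^2-v\,\mathrm{KL}(\mu''\|\mu')$. This is nonpositive, which is (1). ∎

We take $p=0$ unless stated otherwise. The next lemma, proved in Appendix B, is the source of the exponent 2.

**Lemma 3** (Fourth moments). *There is an absolute constant $C_1\ge1$ with the following property. Let $\nu$ be finitely supported and $\alpha\ge1$. Let $V\subset L_2(\nu)$ have dimension at most $r$ and leverage at most $2r$. Then $\nu$ is a finite mixture $\mathbb E_j\nu_j$, with $\nu_j\le e^{CrL/\alpha}\nu$, such that the following holds for every $v\ge r^{-2}$. If $h$ is a $v$-subgaussian random element of $V$, independent of $j$, with $\|h\|\le4$, then*

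$$\mathbb E_{x\sim\nu_j}h(x)^4\le L^{C_1}(Y^2+R)$$

*for some nonnegative functions $Y,R$ of $(h,j)$ with $\mathbb EY\le1$ and $\mathbb ER\le\alpha v$.*

Fix the parameters

$$\lambda=L^{-2C_1},\quad\zeta=\frac{\lambda}{16L},\quad J=\Big\lceil\frac{9L}{\zeta}\Big\rceil,\quad\gamma=\frac{\lambda}{12J},\quad\delta=\gamma^3,\quad\varepsilon=\frac{\delta^4}{L^{2C_1+8}},\quad K=\frac{r}{\varepsilon^7t}.$$

Each of them except $K$ lies between two fixed powers of $L$. In the next two lemmas, $\nu$ and $V$ are as in Lemma 3, and the sets $E_w\subseteq\mathcal X$ satisfy

$$\mathbb E_{\mu_0}\nu(E_w)\le2\varepsilon,\qquad\mathbb E_{\mu_0}\big(\nu'(E_w)-\nu(E_w)\big)^2\le\frac2t\,\mathrm{KL}(\nu'\|\nu)\quad\text{for all }\nu'.\tag{2}$$

The first lemma confines the effect of these sets to $K$ directions.

**Lemma 4.** *Let $\mu_0(A_0)\ge1/2$. There are $A_1\subseteq A_0$ with $\mu_0(A_1)\ge e^{-K}$ and a subspace $G\subseteq V$ of codimension at most $K$ such that, for all $w\in A_1$ and $g\in G$,*

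$$\nu(E_w)\le40\varepsilon,\qquad\|1_{E_w}g\|^2\le2\delta^2\|g\|^2 .$$

The second repairs the remaining directions, however many scales they involve.

**Lemma 5.** *For such $A_1$ and $G$, there are $A\subseteq A_1$ with $\mu_0(A)\ge e^{-K/\varepsilon^3}$ and $\chi:\mathcal X\to[0,1]$ such that*

1. *$\|1_{E_w}\chi f\|^2\le\lambda\|\chi f\|^2$ for all $w\in A$ and $f\in V$;*
2. *$\|\chi g\|^2\ge(1-\lambda)\|g\|^2$ for all $g\in G$;*
3. *$\chi V$ has leverage at most $r^{3J}$, and $\nu\{\chi=0\}\le1/4$.*

The proofs are in Appendices C and D.

*Proof of Theorem 2.* Take $C_*$ so large that $\kappa\le\varepsilon^{11}$ and $e^{-1/\kappa}\le\lambda r^{-3J}$. Let $E=\{yM\le0\}$, with rows $E_w$.

Apply Lemma 2 to $\nu_0$ with the vector $(1_E(\cdot,x),\xi(x))$, whose first component lies in $L_2(\mu_0)$. Use $v=2/t$ and $p(x)=\mathbb E_{\mu_0}1_E(w,x)/\varepsilon$. The resulting $\nu$ has the stated properties and satisfies (2).

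By (F3), there is $\chi_0$ with $\nu\{\chi_0\ne1\}\le1/2$ such that $V=\chi_0\cdot(\text{row space of }M)$ has leverage at most $2r$. Take the mixture of Lemma 3 with $\alpha=K/\lambda$. Then $\nu_j\le e^t\nu$.

Suppose that (a) and (b) both fail for some $A_0$. Obtain $G$, $A$ and $\chi$ from Lemmas 4 and 5. The function $\chi\chi_0$ is positive on a set of measure at least $1/4$, and $\nu(E_w)<1/4$ for $w\in A$. So $\chi\chi_0M(w,\cdot)\ne0$. Let $m_w$ be this function scaled to unit norm. Then

$$|m_w|\le y\,m_w+2\cdot1_{E_w}|m_w|,\qquad\|1_{E_w}m_w\|\le\sqrt\lambda.\tag{3}$$

Write $m_w=u_w+\chi g_w$ with $g_w\in G$ and $u_w\perp\chi G$. Then $\|u_w\|\le1$ and $\|g_w\|\le2$. Tilt $\mu_0(\cdot\mid A)$ to a distribution $\mu$ under which the centered pair $(\tilde u,\tilde g)$ is $(\lambda/K)$-subgaussian. The density of $\mu$ is at most $\exp(K/\varepsilon^3+25K/\lambda)\le e^{r/(\kappa t)}$. Expectations below are over $w\sim\mu$, an independent $j$, and $x\sim\nu_j$.

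*The mean $\bar m=\mathbb E_\mu m_w$ is small.* The functions $w\mapsto m_w(x)$ span a space $U$ of dimension at most $r$. By (3), the failure of (b) and the leverage bound,

$$\|\bar m\|^2\le\mathbb E|\bar m||m|\le\kappa\|\bar m\|+r^{3J}e^{-1/\kappa}+2\sqrt\lambda\,\|\bar m\|.$$

Hence $\|\bar m\|\le4\sqrt\lambda$. The vector $\tilde u$ lies in a space of dimension at most $K$, so $\mathbb E\|\tilde u\|^2\le\lambda$. Also $\|(1-\chi)\tilde g\|^2\le\|\tilde g\|^2-\|\chi\tilde g\|^2\le16\lambda$. Since $m=\bar m+\tilde u+\chi\tilde g$, we get

$$\mathbb E(m-\tilde g)^2\le C\lambda.\tag{4}$$

*The fluctuation must correlate with $y$.* Let $s=(\mathbb E_{\nu_j}\tilde g_w^4)^{1/4}$, a function of $(w,j)$. Lemma 3 gives $\mathbb Es^2\le B:=2L^{C_1/2}$. Hölder's inequality gives $\mathbb E\tilde g^2\le(\mathbb Es|\tilde g|)^{2/3}(\mathbb Es^2)^{1/3}$. With (4), this yields $\mathbb Es|\tilde g|\ge\frac12B^{-1/2}$.

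On the other hand, (a) fails and $\tilde g^2\le32r$, so $\mathbb E\,sy\tilde g\le\kappa B+32/r$. By (3) and (4),

$$\mathbb Es|\tilde g|\le\mathbb E\,sy\tilde g+2\,\mathbb Es|m-\tilde g|+2\,\mathbb Es1_E|m|\le C\sqrt\lambda\,B.$$

The two bounds are incompatible, because $\lambda B^3=8L^{-C_1/2}\to0$. ∎

## 4 Kernels versus the nuclear-norm constraint

A *kernel method* receives $n$ independent points $x_i\sim\omega$ with labels $y(w,x_i)$. It outputs the sign of $a_0+\sum_ia_ik(x_i,\cdot)$, with a fixed convention at zero. The measurable function $k$ may depend on the unlabeled points and on independent randomness. The coefficients may be computed in any way.

**Corollary 2.** *Let $d$ be large and $\varepsilon_d=\log^{-C_0}d$. Measure error by the misclassification probability, averaged over $w\sim\omega$ and the sample.*

1. *Every kernel method with error below $\varepsilon_d$ has $n+1>d^2/\log^{C_0}d$.*
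2. *The quadratic kernel reaches error below $\varepsilon_d$ with $\tilde O(d^2)$ samples.*
3. *Hinge-loss minimization over a nuclear-norm ball does so with $\tilde O(d)$ samples.*

*Proof.* Given the unlabeled points and $k$, a kernel method is linear in $n+1$ features that do not depend on $w$. An arbitrarily small shift of $a_0$ accounts for the convention at zero. So Theorem 1 gives the first claim. The second is the VC bound for a consistent halfspace on the quadratic monomials.

For the third, let $z=\sqrt d\,x$, which is isotropic. For $n\ge Cd\log d$, Theorem 1 of Latorre et al. (2021) bounds the Rademacher complexity of $\{z^TAz:\|A\|_{\mathrm{tr}}\le\Lambda\}$ by $C\Lambda\sqrt{d\log d/n}$. The density of $\langle w,z\rangle$ is bounded, and $c\le\tau\le2$. Hence $A=\frac\Lambda3(ww^T-\frac\tau dI)$ is feasible and has hinge risk at most $C/\Lambda$. Optimizing $\Lambda$ shows that the empirical minimizer has expected error at most $C(d\log d/n)^{1/4}$. ∎

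## 5 Discussion

On the sphere, and at inverse-polylogarithmic error, the factor $d$ between the two sample sizes in Latorre et al. (2021) is a true gap, up to logarithms. It holds against every kernel chosen without the labels.

We have not proved the bound for a fixed error such as $0.01$. Lemma 3 loses logarithms, and Lemma 5 accumulates losses over polylogarithmically many rounds. For the same reasons $C_0$ is large. The proof also spends entropy $t$ on the data and about $r/t$ on the targets. It therefore stops at $d^2$ even for parities, where we expect far more features to be needed.

## References

- Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? *NeurIPS*, 2019.
- J. Alman. Superlogarithmic-rank matrix rigidity for the Walsh–Hadamard transform. arXiv:2608.06592, 2026.
- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
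- S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- R. Bindua, H. Hatami, H. Karimi and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
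- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. When do neural networks outperform kernel methods? *NeurIPS*, 2020.
- U. Haagerup and G. Pisier. Bounded linear operators between C*-algebras. *Duke Math. J.*, 1993.
- Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- F. Latorre, L. Dadi, P. Rolland and V. Cevher. The effect of the intrinsic dimension on the generalization of quadratic classifiers. *NeurIPS*, 2021.
- S. Lovett. Communication is bounded by root of rank. *J. ACM*, 2016.
- M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
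- M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- C. Wei, J. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## A Proof of Lemma 1

The transport inequality on the sphere (Otto and Villani, 2000) gives a coupling of $w\sim\mu$ and $w_0\sim\omega$ with $\mathbb E\|w-w_0\|^2\le Cs/d$. The matrix $Q=d\,\mathbb E(w-w_0)(w-w_0)^T$ satisfies the first two bounds.

Let $\rho=c_1\kappa^2$ for a small constant $c_1$. Let $\varphi:\mathbb R\to[-1,1]$ be $(1/\rho)$-Lipschitz, with $\varphi(u)=\operatorname{sign}(u^2-\tau)$ whenever $\big||u|-\sqrt\tau\big|\ge\rho$. Put $\varphi_x(w_0)=\varphi(\sqrt d\langle w_0,x\rangle)$.

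We have $\hat y(w,x)=\varphi_x(w_0)$ unless $\sqrt d\,|\langle w_0,x\rangle|$ is within $2\rho$ of $\sqrt\tau$, or $\sqrt d\,|\langle w-w_0,x\rangle|>\rho$. As $\sqrt d\langle w_0,x\rangle$ has bounded density,

$$\mathbb E\big(\hat y(w,x)-\varphi_x(w_0)\big)^2\le C\rho+4x^TQx/\rho^2\le\kappa^2/4$$

whenever $x^TQx\le c\kappa^6$. The map $u\mapsto\mathbb E[u(w)\mid w_0]$ is a contraction from $U$ onto a space $U_0\subset L_2(\omega)$. For such $x$, it follows that $\mathrm{cor}_\mu(\hat y(\cdot,x),U)\le\kappa/2+N(x)$, where $N(x)=\mathrm{cor}_\omega(\varphi_x,U_0)$.

The integral operator with kernel $y$ commutes with rotations and has Hilbert–Schmidt norm 1. It vanishes on constants because $\tau$ is the median, and on linear functions because $y$ is even. Every other space of spherical harmonics has dimension at least $d^2/2$. So the operator norm is at most $\sqrt2/d$, and

$$\mathbb E_\omega N\le C\sqrt\rho+\sqrt{2r}/d\le\kappa/4 .$$

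Finally, $N$ is $(1/\rho)$-Lipschitz. By concentration on the sphere, $Z=\{N>\kappa/2\}$ has measure at most $e^{-c\kappa^6d}$. ∎

## B Proof of Lemma 3

Let $T$ be a symmetric 4-tensor on $\mathbb R^k$ with $k\le r$. Write $T[H]$ for its contraction with a matrix $H$, and $T(a)=\langle T[aa^T],aa^T\rangle$. Let $\|T\|_{\mathrm{fl}}$ be the larger of the operator norms of its $k^2\times k^2$ and $k\times k^3$ flattenings.

**Lemma 6.** *If $a$ is $v$-subgaussian, $v\ge r^{-2}$ and $\|a\|\le r$, then*

$$\mathbb E|T(a)|\le L^Cv\,\|T\|_{\mathrm{fl}}\,\big(\mathbb E\|a\|^2+r^{-2}\big).$$

*Proof.* Start from $a_0=a$. Given $a_i$, let $z_i,z_i'$ be two observations of $a_i$ with fresh independent $N(0,\sigma_i^2I)$ noise. Let $a_{i+1}$ and $\Gamma_i$ be the conditional mean and covariance of $a_i$ given $(z_i,z_i')$. By Jensen's inequality, every $a_i$ is $v$-subgaussian and has norm at most $r$. Put $m_i=\mathbb E\|a_i\|^2$.

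The two observations form a Gaussian channel with signal-to-noise ratio $q=2/\sigma_i^2$. Its mutual information is at most $qm_i/2$. It also obeys the standard identity $\frac{d}{dq}\mathbb E\operatorname{tr}\Gamma_i=-\mathbb E\|\Gamma_i\|_F^2$ (see El Alaoui and Montanari, 2022). We can therefore choose $q\in[1/(2v),1/v]$ with $\mathbb E\|\Gamma_i\|_F^2\le2vm_i$. Applying (1) to the conditional laws gives $m_{i+1}\le m_i/2$.

Let $Z_i=z_iz_i'^T-a_ia_i^T$. Then $\mathbb E[Z_i\mid a]=0$, and

$$z_iz_i'^T=a_{i+1}a_{i+1}^T+\Gamma_i+\mathbb E[Z_i\mid z_i,z_i'].$$

Condition on $a$ and telescope up to $\ell=\lceil4\log_2r\rceil$. This gives $aa^T=D+N$, where

$$D=\mathbb E\Big[a_\ell a_\ell^T+\sum_{i<\ell}\Gamma_i\ \Big|\ a\Big],\qquad N=\sum_{i<\ell}\mathbb E\big[\mathbb E[Z_i\mid z_i,z_i']\ \big|\ a\big].$$

Here $D\succeq0$, $\mathbb E\operatorname{tr}D=m_0$ and $\operatorname{tr}D\le(\ell+1)r^2$. The geometric decay of $m_i$ gives $\mathbb E\|D\|_F^2\le Cvm_0$.

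Each $Z_i$ is a sum of three outer products, each of two independent $8v$-subgaussian vectors. Two applications of (F2) give $\mathbb E\|T[\mathbf g\mathbf g'^T]\|\le CL\|T\|_{\mathrm{fl}}$ for independent $\mathbf g,\mathbf g'$. Two applications of (F1), followed by Jensen's inequality, then give

$$(\mathbb E\|T[N]\|^p)^{1/p}\le CpL^2v\|T\|_{\mathrm{fl}}\qquad(p\ge1).$$

Since $T(a)=\langle T[D],D\rangle+\langle T[N],aa^T+D\rangle$, we have

$$|T(a)|\le\|T\|_{\mathrm{fl}}\|D\|_F^2+\|T[N]\|\,(\|a\|^2+\operatorname{tr}D).$$

Take expectations, truncating $\|T[N]\|$ at $CL^3v\|T\|_{\mathrm{fl}}$. By the moment bound with $p$ of order $L$, the tail contributes at most $r^{-2}v\|T\|_{\mathrm{fl}}$. ∎

**Lemma 7.** *Let $\alpha\ge1$. Let $z\in\mathbb R^k$ be $\alpha$-subgaussian, with $\|z\|\le r$ and covariance $\Sigma\preceq I$. Suppose $\operatorname{Var}(z^THz)\le\alpha\|H\|_F^2$ for all symmetric $H$. Let $T$ be the fourth cumulant of $z$, so that $T(a)=\mathbb E\langle a,z\rangle^4-3(a^T\Sigma a)^2$. Then $\mathbb R^k$ is an orthogonal sum of $O(L)$ subspaces $U$ whose restrictions $T_U$ satisfy $\|T_U\|_{\mathrm{fl}}\le L^C\alpha$.*

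*Proof.* The hypotheses pass to orthogonal projections of $z$. It therefore suffices to find one such subspace of dimension at least $k/2$.

For symmetric $H$, we have $\langle T[H],H\rangle=\operatorname{Var}(z^THz)-2\operatorname{tr}(H\Sigma H\Sigma)$. So the square flattening has norm at most $2\alpha$, and $\|T\|_{\mathrm{fl}}\le\|T\|_F\le2\alpha k$.

Let $U$ be the current subspace, initially $\mathbb R^k$, and let $\beta=\|T_U\|_{\mathrm{fl}}$. Apply Lemma 6 to the projection $z_U$ of $z$ itself:

$$\|T_U\|_F^2=\mathbb E\,T_U(z_U)-3\langle T_U[\Sigma_U],\Sigma_U\rangle\le L^C\alpha\beta k.$$

Remove from $U$ the top $\lfloor k/L^2\rfloor$ left singular vectors of the rectangular flattening. The new value of $\beta$ is at most $\max\{2\alpha,(L^{C+2}\alpha\beta)^{1/2}\}$. Thus $\beta$ halves until it is at most $4L^{C+2}\alpha$. This takes $O(L)$ steps and removes $O(k/L)$ dimensions. ∎

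*Proof of Lemma 3.* Let $b(x)$ list the values of an orthonormal basis of $V$. Then $\mathbb E_\nu bb^T=I$, $\|b\|^2\le2r$, and $h=\langle a,b\rangle$ with $a$ $v$-subgaussian. For distributions $\nu'$ on the support of $\nu$, define

$$\Psi(\nu')=\operatorname{tr}\psi(\operatorname{Cov}_{\nu'}b)+4L\|\mathbb E_{\nu'}b\|^2,\qquad\psi(u)=(1+u)\log(1+u)-u.$$

*The mixture.* The concave envelope of $\Psi-\alpha\,\mathrm{KL}(\cdot\|\nu)$ at $\nu$ is attained by a finite mixture $\nu=\mathbb E_j\nu_j$. It has a supporting affine function $\mathcal A$ at $\nu$. Each $\nu_j$ therefore maximizes $\Psi-\alpha\,\mathrm{KL}(\cdot\|\nu)-\mathcal A$. In particular $\nu_j$ has full support, and

$$\alpha\log(d\nu_j/d\nu)=\nabla\Psi(\nu_j)-\nabla\mathcal A+\text{const}.$$

The gradient of $\Psi$ has oscillation at most $CrL$. Hence $\nu_j\le e^{CrL/\alpha}\nu_{j'}$ for all $j,j'$, and averaging over $j'$ gives the density bound.

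*Properties of a component.* Fix $j$. Let $z=b-\mathbb E_{\nu_j}b$ and $\Sigma=\mathbb E_{\nu_j}zz^T$. For any $\nu'$, let $m=\mathbb E_{\nu'}z$ and $\Sigma'=\mathbb E_{\nu'}zz^T$. By maximality, $\Psi(\nu')$ exceeds its linearization at $\nu_j$ by at most $\alpha\,\mathrm{KL}(\nu'\|\nu_j)$. Now $\operatorname{Cov}_{\nu'}b=\Sigma'-mm^T$, the function $\operatorname{tr}\psi$ is convex, and $\psi'\le2L$ on $[0,8r]$. It follows that

$$\operatorname{tr}\big[\psi(\Sigma')-\psi(\Sigma)-\psi'(\Sigma)(\Sigma'-\Sigma)\big]+2L\|m\|^2\le\alpha\,\mathrm{KL}(\nu'\|\nu_j).\tag{5}$$

The trace is nonnegative. So $z$ is $\alpha$-subgaussian by (1), and $\Sigma\preceq\alpha I/2$.

For $q=1,2,4,\dots$, let $P_q$ be the spectral projector of $I+\Sigma$ on $(q/2,q]$. It vanishes unless $q\le3\alpha$. Take $d\nu'=(1+\eta f)\,d\nu_j$ with $\mathbb E_{\nu_j}f=0$, and expand (5) to second order in $\eta$. In an eigenbasis of $\Sigma$, the Hessian of $\operatorname{tr}\psi$ weights matrix entries by divided differences of $\psi'$. These weights are positive, and at least $1/q$ on the block $P_q$. Hence

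$$\|P_q\,\mathbb E_{\nu_j}[fzz^T]\,P_q\|_F^2\le\alpha q\,\mathbb E_{\nu_j}f^2 .$$

By duality, $q^{-1/2}P_qz$ satisfies the hypotheses of Lemma 7 with parameter $3\alpha/q\ge1$.

*Conclusion.* Over all $q$ we obtain $O(L^2)$ orthogonal subspaces, with scales $q_i\le Cr$ and cumulants $T_i$. Let $a^{(i)}$ be the components of $a$ in these subspaces. Then

$$\mathbb E_{\nu_j}h^4\le CL^6\Big[(\mathbb E_{\nu_j}h)^4+\sum_iq_i^2\big(3\|a^{(i)}\|^4+|T_i(a^{(i)})|\big)\Big].$$

Put $Y_0=\|a\|^2+\mathbb E_{\nu_j}h^2$. We have $\sum_iq_i\|a^{(i)}\|^2\le2Y_0$ and $\mathbb E_{a,j}Y_0\le32$. The terms in the bracket that do not involve $T_i$ sum to at most $CY_0^2$. By Lemmas 6 and 7, the others have expectation over $a$ at most

$$L^C\alpha v\sum_iq_i\big(\mathbb E\|a^{(i)}\|^2+r^{-2}\big).$$

The average of this over $j$ is at most $L^C\alpha v$. Rescaling gives $Y$ and $R$. ∎

## C Proof of Lemma 4

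**Lemma 8.** *Let $s\ge1$ and $0<\rho<1$, and let $\mathcal S$ be a set of at most $e^s$ unit vectors. Let $X\succeq0$ be a random matrix of trace 1. Suppose every $a$ in the range of $X$ satisfies $\max_{u\in\mathcal S}\langle a,u\rangle\ge\rho\|a\|$. Then some fixed orthogonal projector $P$ of rank at most $Cs/\rho^2$ satisfies*

$$\mathbb P\{\operatorname{tr}PX\ge\rho^2/16\}\ge e^{-Cs/\rho^4}.$$

*Proof.* Draw $a\sim N(0,X)$. Let $z=a+\sigma\mathbf g$, with $\mathbf g$ independent and $\sigma=\rho/(8\sqrt{2s})$. Let $p(z)$ be the point nearest to $z$ in the polytope $\rho\operatorname{conv}\mathcal S$. The map $p$ is Lipschitz, and its Jacobian $P(z)$ is almost everywhere an orthogonal projector.

The Gaussian maximal inequality gives $\mathbb E\langle\mathbf g,p(z)\rangle\le\rho\sqrt{2s}$. Compare $p(z)$ with $\rho u$, where $u\in\mathcal S$ maximizes $\langle a,u\rangle$. This gives $\mathbb E\langle z,p(z)\rangle\ge\rho^2(\mathbb E\|a\|-\frac12)\ge\rho^2/4$, since $\mathbb E\|a\|\ge\sqrt{2/\pi}$. By Gaussian integration by parts,

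$$\mathbb E\operatorname{tr}P(z)=\sigma^{-1}\mathbb E\langle\mathbf g,p(z)\rangle\le16s,\qquad\mathbb E\operatorname{tr}P(z)X=\mathbb E\langle a,p(z)\rangle\ge\rho^2/8.$$

So with probability at least $\rho^2/32$, both $\operatorname{tr}P(z)\le512s/\rho^2$ and $\operatorname{tr}P(z)X\ge\rho^2/16$.

The law of $(X,z)$ has divergence at most $1/(2\sigma^2)=64s/\rho^2$ from that of $(X,\sigma\mathbf g)$. By data processing, the same event has probability at least $e^{-Cs/\rho^4}$ under the latter law. Now fix a suitable value of $\mathbf g$. ∎

*Proof of Lemma 4.* Put $v=\varepsilon^4t/r$. For each power of two $\Theta\in[1,32r]$, take the mixture of Lemma 3 with $\alpha=\varepsilon\Theta/v$. Call a component $j$ *dense for $w$* if $\nu_j(E_w)>\nu(E_w)+\varepsilon$. By (2) and Chebyshev's inequality, this has probability at most $CrL/(t\alpha\varepsilon^2)=CL\varepsilon/\Theta$ over $(w,j)$.

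Call $w$ *good* if $\nu(E_w)\le40\varepsilon$ and, for every $\Theta$, the dense components have total weight at most $CL^2\varepsilon/\Theta$. For a suitable $C$, the good $w$ have measure at least $0.9$.

*Step 1: subgaussian functions avoid the errors.* Let $(w,h)$ have any joint law under which $w$ is good and $h\in V$ is $v$-subgaussian with $\|h\|\le4$. We claim that

$$\mathbb E\|1_{E_w}h\|^2\le\delta^2/4.\tag{6}$$

Points with $h^2\le1$ contribute at most $40\varepsilon$. For points with $\Theta<h^2\le2\Theta$, use the mixture attached to $\Theta$. Its dense components contribute at most $CL^2\varepsilon$ in total. Within any other component, the contribution is at most

$$\min\{82\varepsilon\Theta,\ \mathbb E_{\nu_j}h^4/\Theta\}\le\sqrt{82\varepsilon L^{C_1}}\;Y+L^{C_1}R/\Theta .$$

Since $\mathbb ER\le\varepsilon\Theta$, summing over $\Theta$ gives at most $CL^{C_1+3}\sqrt\varepsilon=C\delta^2/L$. This proves (6).

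*Step 2: the bad directions lie near a small set.* Call a unit vector $f\in V$ *bad* if $\|1_{E_w}f\|\ge\delta$ for some good $w$. Put $\rho=\delta^2/8$. Let $\mathcal S_0$ be a maximal set of bad vectors whose pairwise inner products are at most $\rho$ in absolute value.

If $\mathcal S_0$ is nonempty, tilt its uniform distribution so that $f-\bar f$ is $v$-subgaussian, where $\bar f$ is the tilted mean. Pair each $f$ with a witness $w$. Then (6) forces $\|\bar f\|\ge\delta/2$. On the other hand, $\|\bar f\|^2\le\rho+e^{5/v}/|\mathcal S_0|$. Hence $\mathcal S=\mathcal S_0\cup-\mathcal S_0$ has at most $e^{6/v}$ elements. By maximality, every bad vector has inner product at least $\rho$ with one of them.

*Step 3: a common subspace.* Start with $G=V$ and the set of good $w\in A_0$. Let $B_w$ be the positive part of the quadratic form $\|1_{E_w}g\|^2-\delta^2\|g\|^2$ on $G$. Every unit vector in its range is bad.

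If $B_w=0$ on at least half of the current set, keep that half and stop. Otherwise discard the $w$ with $B_w=0$, and apply Lemma 8 to $X=B_w/\operatorname{tr}B_w$. Keep the $w$ in the resulting event, and replace $G$ by $G\cap\ker P$. The new positive part has trace at most

$$\operatorname{tr}(I-P)B_w\le(1-\rho^2/16)\operatorname{tr}B_w .$$

Initially $\operatorname{tr}B_w\le r$. After $CL/\rho^2$ rounds we have $\operatorname{tr}B_w\le\delta^2$, which gives the required inequality. The codimension of $G$ and $\log(1/\mu_0(A_1))$ are both at most $CL/(\rho^6v)\le K$. ∎

## D Proof of Lemma 5

Put $\eta=\delta^8/L$. We first record an estimate. Let $e(x)$ and $e'(x)$ list the values of two orthonormal families in $L_2(\nu)$, each of size at most $r$. Write $|e|$ for the pointwise Euclidean norm. Let $F$ be a random function such that $|e|F$ is $\eta$-subgaussian in $L_2(\nu)$. Let $B\ge1$, and let $p:\mathcal X\to[0,1]$ vanish wherever $|e'|^2>B|e|^2$. Then

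$$\mathbb E\big\|\mathbb E_\nu[pF\,e'e^T]\big\|\le C\sqrt{\eta BL}.\tag{7}$$

Indeed, (F1) reduces this to the Gaussian series $\sum_x\mathbf g_x\sqrt{\nu(x)}\,p\,e'e^T/|e|$, taken over the points with $e(x)\ne0$. Its two variance matrices are at most $I$ and $BI$, so (F2) applies.

*The invariant.* We work in at most $J$ rounds. Each round multiplies the current spaces $G\subseteq V$ by a $[0,1]$-valued function, and $\chi$ will be the product of these functions. We maintain a set $A$, a leverage bound $\beta$ for $V$, a threshold $\theta\in[\lambda/2,\lambda]$, and a subspace $H\subseteq V$ of codimension $k\le K$. For every $w\in A$,

$$\|1_{E_w}g\|\le2\delta\|g\|\quad(g\in G),\qquad\|1_{E_w}h\|^2\le\theta\|h\|^2\quad(h\in H).\tag{8}$$

Initially $A=A_1$, $H=G$, $\beta=2r$ and $\theta=\lambda/2$. We stop when $k=0$. A round has four steps.

*Step 1: delete the likely errors.* Let $W$ be the orthogonal complement of $G$ in $V$, with orthonormal basis $e$. Then $\mathbb E_\nu|e|^2\le K$. Tilt $\mu_0(\cdot\mid A)$, with density at most $e^{5K/\eta}$, so that $|e|F_w$ is $\eta$-subgaussian. Here $F_w=1_{E_w}-\pi$, and $\pi$ is the tilted mean of $1_{E_w}$.

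Apply (F3) to $1_{\{\pi\le\theta+\gamma\}}V$ with leverage bound $r^2\beta$. Let $\chi'$ be the product of this indicator and the resulting weight, and put $V'=\chi'V$. The weight differs from 1 on a set of measure at most $1/(r\beta)$. That set carries at most $\|f\|^2/r$ of the squared norm of any $f\in V$. Averaging (8) over $w$ and using Markov's inequality therefore gives

$$\|\chi'h\|^2\ge\frac\gamma2\|h\|^2\quad(h\in H),\qquad\|\chi'g\|^2\ge\Big(1-\frac{8\delta^2}{\lambda}-\frac1r\Big)\|g\|^2\quad(g\in G).\tag{9}$$

Also $\nu\{\chi'=0\}\le80\varepsilon/\lambda+1/r$.

*Step 2: $F_w$ is negligible on most of $\chi'H$.* Let $N$ be the orthogonal complement of $\chi'H$ in $V'$, with orthonormal basis $e'$. Its dimension is at most $k$. The set $Z=\{|e'|^2>\delta^{-3}|e|^2\}$ satisfies $\mathbb E_\nu1_Z|e|^2\le\delta^3k$. Hence $\|1_Zu\|\le\delta\|u\|$ on a subspace $W_0\subseteq W$ of codimension at most $\delta k$. Put

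$$H'=\chi'\big(H\cap(G+W_0)\big).$$

Its codimension $k'$ in $V'$ is at most $(1+\delta)k$.

By (7), the matrices $\mathbb E_\nu[\chi'^2F_w\,ee^T]$ and $\mathbb E_\nu[1_{Z^c}\chi'F_w\,e'e^T]$ have expected norm at most $C\delta^{5/2}$. So both have norm at most $\delta$, except with tilted probability at most $\gamma/4$. For such $w$ we claim

$$|\langle f,F_wh'\rangle|\le C\delta/\gamma\le\gamma/3\qquad\text{for all unit }f\in V',\ h'\in H'.\tag{10}$$

Write $h'=\chi'(g+u)$ and $f=f_N+\chi'(g_1+u_1)$, with $g,g_1\in G$, $u\in W_0$, $u_1\in W$ and $f_N\in N$. Here $g+u$ and $g_1+u_1$ lie in $H$, so by (9) all five pieces have norm at most $\sqrt{2/\gamma}$. By (8) and Jensen's inequality, $\|F_wg\|\le4\delta\|g\|$ on $G$. This handles the terms containing $g$ or $g_1$. The first matrix handles $\langle\chi'u_1,F_w\chi'u\rangle$. The second matrix, together with $\|1_Zu\|\le\delta\|u\|$, handles $\langle f_N,F_w\chi'u\rangle$. This proves (10).

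*Step 3: fix the remaining block.* Let $X_w$ be the compression of multiplication by $F_w$ to the orthogonal complement of $H'$ in $V'$. It has mean zero and norm at most 1. Hence $\operatorname{tr}X_w\le\gamma k'$ with probability at least $\gamma/2$. Condition on this event and on (10), which together have probability at least $\gamma/4$.

Let $e''$ be an orthonormal basis of that complement. Tilt again, with density at most $e^{5k'/\eta}$, so that the centered function $|e''|1_{E_w}$ is $\eta$-subgaussian. Let $X$ be the new mean of $X_w$. Then $\operatorname{tr}X\le\gamma k'$ and $\|X\|\le1$. By (7), $\|X_w-X\|\le\gamma$ with probability at least $1/2$. These $w$ form the new set $A$.

Every $f\in V'$ is supported where $\pi\le\theta+\gamma$. Extending $X$ by zero on $H'$, we obtain

$$\|1_{E_w}f\|^2\le(\theta+3\gamma)\|f\|^2+\langle f,Xf\rangle\qquad(w\in A,\ f\in V').$$

*Step 4: reduce the codimension.* There are two cases.

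- At most $k'/2$ eigenvalues of $X$ exceed $\zeta$. Let the new $H$ be the orthogonal complement of their eigenvectors in $V'$. The codimension becomes at most $2k/3$, and $\theta$ increases by $3\gamma+\zeta$.
- More than $k'/2$ eigenvalues exceed $\zeta$. The trace bound then forces at least $(\zeta/2-\gamma)k'\ge\zeta k'/4$ negative eigenvalues. Let the new $H$ be the orthogonal complement of the positive eigenspace. The codimension becomes at most $(1-\zeta/8)k$, and $\theta$ increases by $3\gamma$.

Replace $V$, $G$ and $\beta$ by $V'$, $\chi'G$ and $r^2\beta$. This ends the round.

*Accounting.* Initially $k\le r$, and $r(1-\zeta/8)^J<1$. So the process stops within $J$ rounds. The first case occurs at most $4L$ times. Hence

$$\theta\le\lambda/2+3\gamma J+4L\zeta=\lambda$$

throughout. At $k=0$, the second part of (8) is property 1.

By (9), functions in $G$ lose in total at most a fraction $J(8\delta^2/\lambda+1/r)\le\lambda$ of their squared norm. This is property 2. Together with Lemma 4, it also maintains the first part of (8).

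The final leverage is at most $2r^{2J+1}\le r^{3J}$, and $\nu\{\chi=0\}\le J(80\varepsilon/\lambda+1/r)\le1/4$. This is property 3.

Finally, each round multiplies $\mu_0(A)$ by at least $\frac\gamma8e^{-15K/\eta}$. Therefore $\mu_0(A)\ge e^{-K/\varepsilon^3}$. ∎
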